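# A short proof of the chi-square limit of the empirical likelihood ratio for quantiles under a density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density ratio model (DRM) allows samples from related populations to be pooled for inference on their quantiles. Zhang, Zhu and Chen showed that the resulting empirical likelihood ratio test (ELRT) statistic is asymptotically chi-square. We give a shorter proof that never locates or expands a maximizer of the likelihood. The empirical likelihood is written as a Poisson likelihood on a finite table. Maximizing cell by cell bounds it from above, and an orthogonal projection supplies a feasible point that asymptotically attains the bound. The argument treats the global suprema that define the statistic and needs only second moments of the basis function. We also state and weaken a nondegeneracy property used in the original proof, and we show that it cannot be omitted.

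## 1 Introduction

Consider populations $G_0,\ldots,G_m$ on the real line, each observed through its own random sample. They follow the density ratio model (DRM) of Anderson [2] when

$$
\mathrm dG_k(x)=\exp\{\theta_k^\top q(x)\}\,\mathrm dG_0(x),\qquad k=0,\ldots,m. \tag{1}
$$

Here $q$ is a known $d$-dimensional basis function with first component $1$, and $\theta_0=0$. The vectors $\theta_1,\ldots,\theta_m$ and the base distribution $G_0$ are unknown. Inference in this model is usually based on the empirical likelihood (EL) of Owen [13]; see Qin and Zhang [15], Chen and Liu [7], and Cai, Chen and Zidek [6].

Zhang, Zhu and Chen [17, Theorem 3.4] found that the EL ratio test (ELRT) statistic for $l$ quantiles has a $\chi^2_l$ limit. Their proof is in the tradition of Qin and Lawless [14]. It passes to a dual function of $dm+l$ variables and computes its Hessian and the covariance of its gradient. It then localizes a saddle point within distance $n^{-1/3}$, using the law of the iterated logarithm and third derivatives. Finally, it combines the expansion at that point with an expansion of the unconstrained maximum taken from [6]. Yuan, Li and Wu [16] treat general estimating equations for two samples, again by expanding maximizers and multipliers. Relating such local expansions to a global maximum is a separate task in EL theory; see Liang and Chen [10].

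This paper proves the chi-square limit without those steps. We keep the EL weights as variables and regard them as cell means in an $(m+1)\times n$ table. Both suprema in the ELRT statistic are then controlled by maximizing the scalar function $ay-b(e^y-1-y)$. The limiting variance follows from one orthogonality relation. The only limit and existence theorems we need are dominated convergence, the weak law of large numbers, the Lindeberg central limit theorem, and Brouwer's fixed point theorem.

Several ingredients have precedents. The log-linear form of the likelihood appears in Osius [12, Section 4]. Replacing multinomial by Poisson sampling is a classical device [3], developed for homogeneous constraints by Lang [9]. Our projection is a sample version of the projection onto a tangent space in semiparametric theory [4, 5]. Duchi, Glynn and Namkoong [8] and Namkoong [11] work directly with the weights in one-sample EL. Bounding the largest observation by $o_p(n^{1/2})$ is a step in Owen [13], and Aitchison and Silvey [1] used a fixed point argument for constrained likelihood. Our contribution is to combine these ideas with a cellwise bound that makes localization unnecessary.

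Section 2 defines the statistic, and Section 3 states the results. Appendix A contains the complete proof. Appendix B examines the nondegeneracy condition.

## 2 Research problem and the ELRT statistic

We observe independent i.i.d. samples of sizes $n_0,\ldots,n_m$ from (1), with true parameter $\theta^*$. Put $n=\sum_k n_k$ and $\rho_k=n_k/n$. List the pooled observations as $x_1,\ldots,x_n$, and let $k_i$ be the nonrandom label of the sample containing $x_i$. Expectation under $G_k$ is written $\mathbb E_k$.

Fix a set $I\subseteq\{0,\ldots,m\}$ of size $l$ and levels $\tau_r\in(0,1)$ for $r\in I$. As in [17], a $\tau_r$ quantile of $G_r$ is a solution of $G_r(\xi)=\tau_r$. The hypothesis that the quantiles take given values $\xi_r^*$ is therefore

$$
H_0:\quad G_r(\xi_r^*)=\tau_r,\qquad r\in I.
$$

Write

$$
h_r(x,\theta)=\exp\{\theta_r^\top q(x)\},\qquad
\varphi_r(x,\theta)=h_r(x,\theta)\{\mathbf 1(x\le \xi_r^*)-\tau_r\}.
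$$

When $G_0$ gives weight $p_i>0$ to the $i$th observation, the log-EL is

$$
\ell_n(\theta,p)=\sum_i\log\{p_i\,h_{k_i}(x_i,\theta)\}.
$$

The model and the hypothesis impose, respectively,

$$
\sum_i p_ih_r(x_i,\theta)=1,\qquad r=0,\ldots,m, \tag{2}
$$

$$
\sum_i p_i\varphi_r(x_i,\theta)=0,\qquad r\in I. \tag{3}
$$

The ELRT statistic of [17] is

$$
R_n=2\Big[\sup_{(2)}\ell_n(\theta,p)-\sup_{(2),(3)}\ell_n(\theta,p)\Big].
$$

Each supremum runs over all $(\theta,p)$ satisfying the indicated constraints, with $\sup\emptyset=-\infty$.

## 3 Asymptotic properties of $R_n$ and related quantities

### 3.1 A Poisson form of the likelihood

Consider the table with cells $(r,i)$, where $0\le r\le m$ and $1\le i\le n$. A function of $(r,x)$ is read as a function on the table by setting $x=x_i$. Let

$$
\bar h(x)=\sum_r\rho_rh_r(x,\theta^*),\qquad \pi_r(x)=\rho_rh_r(x,\theta^*)/\bar h(x),
$$

and define two averages,

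$$
\mathbb P_nf=\frac1n\sum_i f(k_i,i),\qquad
\mathbb Q_nf=\frac1n\sum_{r,i}\pi_r(x_i)f(r,i).
$$

The first uses the observed labels. The second shares each observation among all labels according to the true model.

Let $U(r,x)$ be the $l$-vector with components

$$
U_k(r,x)=\mathbf 1(r=k)\{\mathbf 1(x\le\xi_k^*)-\tau_k\},\qquad k\in I,
$$

so that $\|U\|\le1$. The model and the null hypothesis will be represented by

$$
\begin{aligned}
\mathcal F&=\{f:\ f(r,i)=a_i+t_r^\top q(x_i),\ \ a_i\in\mathbb R,\ t_r\in\mathbb R^d,\ t_0=0\},\\
\mathcal F_0&=\{f\in\mathcal F:\ \mathbb Q_n(e^fU)=0\}.
\end{aligned}
$$

The set $\mathcal F$ is a linear space containing the constants. The first lemma removes the constraints (2).

**Lemma 3.1.** *Let $L(f)=\mathbb P_nf-\mathbb Q_n(e^f-1)$. For every data set,*

$$
R_n=2n\Big[\sup_{\mathcal F}L-\sup_{\mathcal F_0}L\Big].
$$

Since every $\pi_r(x_i)$ is positive, $\mathbb Q_n(fg)$ is an inner product for functions on the table. Let $s\in\mathcal F$ represent the linear functional $\mathbb P_n-\mathbb Q_n$ on $\mathcal F$. Let $W$ be the componentwise orthogonal projection of $U$ onto $\mathcal F$. That is,

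$$
\mathbb P_nf=\mathbb Q_n\{(1+s)f\},\qquad \mathbb Q_n(fU)=\mathbb Q_n(fW)\qquad\text{for all }f\in\mathcal F. \tag{4}
$$

Finally, put $\Lambda_n=\mathbb Q_n(WW^\top)$.

### 3.2 Asymptotic properties

Let $I_0=\{r\in I:\mathbb E_0[\varphi_r(X,\theta^*)q(X)]=0\}$.

**Conditions:**

(i) Each $\rho_k$ converges to a limit in $(0,1)$.

(ii) $\mathbb E_0[q(X)q^\top(X)]$ is positive definite.

(iii) $\mathbb E_k\|q(X)\|^2<\infty$ for $k=0,\ldots,m$.

(iv) Either $I_0$ is empty, or the functions $\varphi_r(\cdot,\theta^*)$, $r\in I_0$, are linearly independent in $L^1(G_0)$.

These conditions compare with those of [17] as follows.

1. Conditions (i) and (ii) are the same. Condition (iii) is weaker than the finite exponential moments assumed there.

2. Condition (iv) is weaker than a property on which the proof in [17] relies. That proof asserts that $S_{\lambda\lambda}=\big(\mathbb E_0[\varphi_j\varphi_k/\bar h]\big)_{j,k\in I}$, evaluated at $\theta^*$, is positive definite, and later inverts it. This amounts to linear independence of *all* the functions $\varphi_r(\cdot,\theta^*)$, $r\in I$. Although the theorem in [17] lists no such hypothesis, its conclusion can fail without one, as we show in Appendix B.

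3. Condition (iv) holds automatically if a nonconstant component of $q$ is monotone; see Appendix B. This property of $q$ is already imposed in [17, Appendix B] to ensure that the profile EL is well defined.

The next lemma contains all the probability theory in the proof. Maxima are taken over the cells of the table.

**Lemma 3.2.** *Assume Conditions (i)–(iv) and $H_0$. Then:*

*(a) $\mathbb Q_ns^2=O_p(n^{-1})$, $\max|s|=o_p(1)$, and $\max\|W\|=o_p(n^{1/2})$.*

*(b) For some positive definite matrix $\Lambda$, we have $\Lambda_n\overset{p}{\to}\Lambda$ and $\sqrt n\,\mathbb P_nW\overset{d}{\to}N(0,\Lambda)$.*

The same matrix appears in both limits in (b), so $R_n$ needs no scale correction.

**Theorem 3.3.** *Assume Conditions (i)–(iv) and $H_0$. Then, as $n\to\infty$,*

$$
R_n=n\,(\mathbb P_nW)^\top\Lambda_n^{-1}(\mathbb P_nW)+o_p(1)\overset{d}{\to}\chi^2_l .
$$

Consequently, the test that rejects when $R_n$ exceeds the $1-\alpha$ quantile of $\chi_l^2$ has asymptotic level $\alpha$. The values $\xi^*$ that it does not reject form a confidence region with asymptotic coverage $1-\alpha$.

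The proof also covers several quantiles of one population. One gives $U$ a component for each quantile and replaces (iv) by linear independence of all the corresponding functions $\varphi$.

## Appendix A: Proofs of the main results

The proportions $\rho_k$ are allowed to vary with $n$. Whenever we invert a random matrix with a positive definite limit, we work on the event that it is invertible, whose probability tends to one.

### A.1 Proof of Lemma 3.1

For any $\theta$ and any positive $p$, not necessarily satisfying (2), define $f$ by

$$
n^{-1}\pi_r(x_i)e^{f(r,i)}=\rho_r\,p_ih_r(x_i,\theta).
$$

Explicitly, $f(r,i)=\log\{np_i\bar h(x_i)\}+(\theta_r-\theta_r^*)^\top q(x_i)$, so these functions make up exactly $\mathcal F$. The $k$th component of $\mathbb Q_n(e^fU)$ is $\rho_k\sum_ip_i\varphi_k(x_i,\theta)$. Hence (3) holds if and only if $f\in\mathcal F_0$. With $c_r=\sum_ip_ih_r(x_i,\theta)$, we have

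$$
nL(f)=\ell_n(\theta,p)-\sum_rn_r(c_r-1)+\kappa_n,
$$

where $\kappa_n$ does not depend on $(\theta,p)$.

Now divide $p$ by $c_0$ and add $\log(c_0/c_r)$ to the first component of $\theta_r$. This divides $p_ih_r(x_i,\theta)$ by $c_r$, so it enforces (2) and preserves (3). It changes $nL$ by

$$
\sum_rn_r(c_r-1-\log c_r)\ge0.
$$

Thus imposing (2) alters neither supremum of $L$. Under (2), $nL=\ell_n+\kappa_n$, and the lemma follows. ∎

### A.2 Proof of Lemma 3.2

For a function $g(r,x)$, write

$$
g^\circ(x)=\sum_r\pi_r(x)g(r,x),\qquad Pg=\sum_r\rho_r\mathbb E_r[g(r,X)].
$$

Under the probability measure $P$, the function $g^\circ$ is the conditional mean of $g$ given $x$. Since $\mathbb Q_ng=\mathbb P_ng^\circ$, both $\mathbb P_ng$ and $\mathbb Q_ng$ are averages of independent terms and have expectation $Pg$.

**Formulas for $s$ and $W$.** Let $Z(r,x)$ be the $md$-vector with blocks $\{\mathbf 1(r=k)-\pi_k(x)\}q(x)$, $k=1,\ldots,m$. Then $Z^\circ=0$ and $\|Z\|\le2\|q\|$. The space $\mathcal F$ is the $\mathbb Q_n$-orthogonal sum of the functions of $i$ alone and the span of the components of $Z$. The averages $\mathbb P_n$ and $\mathbb Q_n$ agree on functions of $i$, and $\mathbb Q_nZ=0$. Set

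$$
A_n=\mathbb Q_n(U^\circ U^{\circ\top}),\qquad B_n=\mathbb Q_n(UZ^\top),\qquad C_n=\mathbb Q_n(ZZ^\top).
$$

Solving (4) on each of the two summands gives

$$
s=(\mathbb P_nZ)^\top C_n^{-1}Z,\qquad W=U^\circ+B_nC_n^{-1}Z,\qquad \Lambda_n=A_n+B_nC_n^{-1}B_n^\top. \tag{5}
$$

**The population projection.** This step is valid for any positive proportions $\rho$, including their limit. Define $A,B,C$ as above, with $P$ in place of $\mathbb Q_n$.

The matrix $C$ is positive definite. Indeed, the $G_r$ have the same null sets, so $t^\top Ct=0$ implies $t_r^\top q(x)=t^\top Z(r,x)-t^\top Z(0,x)=0$ for $G_0$-almost every $x$. Then $t=0$ by (ii).

Put $V=U^\circ+BC^{-1}Z$, so that $P(VV^\top)=A+BC^{-1}B^\top$. In $L^2(P)$, the residual $U-V$ is orthogonal to all functions of $x$ and to $Z$. These span a space containing the components of $\mathbf 1(r=k)q(x)$ for every $k=0,\ldots,m$. Therefore

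$$
\mathbb E_k[V(k,X)q^\top(X)]=\mathbb E_k[U(k,X)q^\top(X)],\qquad k=0,\ldots,m. \tag{6}
$$

This identity has two consequences. First, since $q_1=1$ and $H_0$ holds,

$$
\mathbb E_k[V(k,X)]=0,\qquad k=0,\ldots,m. \tag{7}
$$

Second, $P(VV^\top)$ is positive definite. Suppose that $c^\top V=0$ almost surely. Then (6) gives $c_k\mathbb E_0[\varphi_k(X,\theta^*)q(X)]=0$ for $k\in I$, so $c_k=0$ outside $I_0$. Moreover, almost surely,

$$
0=c^\top V^\circ=c^\top U^\circ=\sum_{k\in I_0}c_k\rho_k\varphi_k(\cdot,\theta^*)/\bar h.
$$

Condition (iv) now gives $c=0$.

**Limits.** By (iii) and dominated convergence, $A$, $B$ and $C$ are continuous in $\rho$. Hence $C$ and $P(VV^\top)$ have positive definite limits; call the latter $\Lambda$. Also, $\|V\|\le K\|q\|$ for a constant $K$ independent of $n$.

The summands of $A_n,B_n,C_n$ are bounded by $4\|q(x_i)\|^2$ and so are uniformly integrable. By the weak law of large numbers, $A_n-A$, $B_n-B$ and $C_n-C$ are $o_p(1)$. Thus $\Lambda_n\overset p\to\Lambda$ by (5).

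The vector $\mathbb P_nZ$ has mean $PZ=0$ and variance $O(n^{-1})$, so it is $O_p(n^{-1/2})$. By (iii), for every $\varepsilon>0$,

$$
\max_k\mathbb E_k\big[\|q(X)\|^2\,\mathbf 1(\|q(X)\|>\varepsilon\sqrt n)\big]\to0. \tag{8}
$$

A union bound and Markov's inequality then give $\max_i\|q(x_i)\|=o_p(n^{1/2})$, and hence $\max\|Z\|=o_p(n^{1/2})$. Part (a) follows from (5), since $\mathbb Q_ns^2=(\mathbb P_nZ)^\top C_n^{-1}\mathbb P_nZ$.

Finally,

$$
\sqrt n\,\mathbb P_n(W-V)=(B_nC_n^{-1}-BC^{-1})\sqrt n\,\mathbb P_nZ=o_p(1).
$$

By (7), the independent summands of $\sqrt n\,\mathbb P_nV$ are centred, so its covariance matrix is $P(VV^\top)\to\Lambda$. The Lindeberg condition follows from (8) and $\|V\|\le K\|q\|$. This proves (b). ∎

### A.3 Proof of Theorem 3.3

Define

$$
\lambda_n=\Lambda_n^{-1}\mathbb P_nW,\qquad
\mathcal B=\{\lambda\in\mathbb R^l:\|\lambda\|\le\|\lambda_n\|+n^{-1/2}\},\qquad
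f_\lambda=s-\lambda^\top W\in\mathcal F.
$$

By Lemma 3.2, the radius of $\mathcal B$ is $O_p(n^{-1/2})$, and

$$
\max|f_\lambda|=o_p(1),\qquad \max|\lambda^\top U|=o_p(1),\qquad \mathbb Q_nf_\lambda^2=O_p(n^{-1}). \tag{9}
$$

These orders, and all those below, are uniform over $\lambda\in\mathcal B$.

Let $\omega(y)=e^y-1-y$. For every $f\in\mathcal F$, (4) gives the exact identities

$$
L(f)=\mathbb Q_n\{sf-\omega(f)\},\qquad
\mathbb Q_n(e^fU)=\mathbb Q_n\{(1+f)W\}+\mathbb Q_n\{\omega(f)U\}. \tag{10}
$$

**Step 1: the cellwise bound.** Put $L_\lambda(f)=L(f)-\lambda^\top\mathbb Q_n(e^fU)$. By (10),

$$
L_\lambda(f)=-\lambda^\top\mathbb Q_nW+\mathbb Q_n\{f_\lambda f-(1+\lambda^\top U)\,\omega(f)\}. \tag{11}
$$

For $(a,b)$ near $(0,1)$, the concave function $y\mapsto ay-b\omega(y)$ has its global maximum at $y=\log(1+a/b)$. As $(a,b)\to(0,1)$, this point equals $a\{1+o(1)\}$. Since $\omega(y)\sim y^2/2$ as $y\to0$, both the maximum and the value at $y=a$ equal $a^2\{1/2+o(1)\}$.

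Apply this in each cell of (11), with $a=f_\lambda$, $b=1+\lambda^\top U$ and $y=f$. The cellwise maxima bound $L_\lambda(f)$ from above for every $f\in\mathcal F$, and the choice $y=a$ gives $L_\lambda(f_\lambda)$. By (9),

$$
\sup_{\mathcal F}L_\lambda=M(\lambda)+o_p(n^{-1}),\qquad L_\lambda(f_\lambda)=M(\lambda)+o_p(n^{-1}), \tag{12}
$$

where $M(\lambda)=-\lambda^\top\mathbb Q_nW+\tfrac12\mathbb Q_nf_\lambda^2$. Because $\mathbb Q_n\{(1+s)W\}=\mathbb P_nW=\Lambda_n\lambda_n$, expanding the square gives

$$
M(\lambda)=M(0)-\lambda^\top\Lambda_n\lambda_n+\tfrac12\lambda^\top\Lambda_n\lambda. \tag{13}
$$

**Step 2: a feasible point.** By the second identity in (10),

$$
\mathbb Q_n(e^{f_\lambda}U)=\Lambda_n\{\Psi(\lambda)-\lambda\},\qquad\text{where}\quad
\Psi(\lambda)=\lambda_n+\Lambda_n^{-1}\mathbb Q_n\{\omega(f_\lambda)U\}.
$$

Since $\|U\|\le1$ and $0\le\omega(y)\le y^2$ for $|y|\le1$, (9) yields $\Psi(\lambda)=\lambda_n+O_p(n^{-1})$. With probability tending to one, $\Psi$ therefore maps $\mathcal B$ into itself.

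Brouwer's theorem states that a continuous map of a closed Euclidean ball into itself has a fixed point. Any fixed point $\hat\lambda\in\mathcal B$ of $\Psi$ satisfies

$$
f_{\hat\lambda}\in\mathcal F_0,\qquad \hat\lambda=\lambda_n+O_p(n^{-1}).
$$

**Step 3: conclusion.** The functions $L$ and $L_{\hat\lambda}$ agree on $\mathcal F_0$, so

$$
L_{\hat\lambda}(f_{\hat\lambda})\le\sup_{\mathcal F_0}L\le\sup_{\mathcal F}L_{\hat\lambda}.
$$

By (12), $\sup_{\mathcal F_0}L=M(\hat\lambda)+o_p(n^{-1})$. Taking $\lambda=0$ in (12) gives $\sup_{\mathcal F}L=M(0)+o_p(n^{-1})$. Lemma 3.1 and (13) now yield

$$
R_n=2n\{M(0)-M(\hat\lambda)\}+o_p(1)=n\lambda_n^\top\Lambda_n\lambda_n+o_p(1).
$$

This is the stated expansion, and it converges in distribution to $\chi^2_l$ by Lemma 3.2(b). ∎

## Appendix B: Nondegeneracy of the quantile constraints

This appendix justifies the comments on Condition (iv) in Section 3.2. It is not used in Appendix A.

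**A monotone component suffices.** Assume (ii), (iii) and $H_0$, and suppose that a component of $q$ other than the first, say $q_2$, is monotone. After a change of sign we may take it to be nondecreasing. For $r\in I$,

$$
\mathbb E_0[\varphi_r(X,\theta^*)q_2(X)]
=\mathbb E_r\big[\{\mathbf 1(X\le\xi_r^*)-\tau_r\}\{q_2(X)-q_2(\xi_r^*)\}\big].
$$

The integrand on the right is nonpositive and vanishes only where $q_2(X)=q_2(\xi_r^*)$. By (ii), $q_2(X)$ is not almost surely constant, so the expectation is negative. Thus $I_0$ is empty and (iv) holds.

For such a basis, Theorem 3.3 applies even when two populations coincide and the same quantile is tested in both. In that case the matrix $S_{\lambda\lambda}$ of [17] is singular.

**Condition (iv) cannot be omitted.** Let $G_0=G_1=G_2$ be uniform on $(-1,1)$, with equal sample sizes and

$$
q(x)=(1,\mathbf 1(|x|>1/2))^\top.
$$

Test that all three medians are $0$, so that $l=3$. The null hypothesis is true, and Conditions (i)–(iii) of [17] all hold.

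Let $N_1$ and $N_2$ count the pooled observations in the regions $\{|x|\le1/2\}$ and $\{|x|>1/2\}$. Split each count as $N_j=N_j^-+N_j^+$ according to sign. All four counts are positive with probability tending to one.

Take any $(\theta,p)$ satisfying (2), and let $w_j$ be the mass that $p$ gives to region $j$. Define $p'$ by spreading $w_j/2$ evenly over the observations of each sign in that region. Every $h_r$ is constant on each region, so $(\theta,p')$ satisfies both (2) and (3). Concavity of the logarithm gives $\sum_i\log p_i\le\sum_jN_j\log(w_j/N_j)$. Comparing $\ell_n(\theta,p)$ with $\ell_n(\theta,p')$, we obtain

$$
R_n\le2\sum_{j=1}^2\Big\{N_j^-\log\frac{2N_j^-}{N_j}+N_j^+\log\frac{2N_j^+}{N_j}\Big\}.
$$

Given $(N_1,N_2)$, the right side is a sum of two independent binomial likelihood ratio statistics for the true success probability $1/2$. It therefore converges in distribution to $\chi_2^2$, and $R_n$ cannot converge to $\chi_3^2$.
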